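\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\minimize}{minimize}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\s}{\bm{s}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\Z}{\bm{Z}}
\newcommand{\mean}[1]{\langle #1\rangle}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{\bf Fourier Phase Retrieval Beyond Minimum Phase:\\ Uniqueness, Convexity, and the Optimal Impulse Energy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A signal of length $N$ can be recovered from about $2N$ Fourier intensities if a strong impulse is placed in front of it, because the augmented signal is then minimum phase. For this to work for every signal, the impulse must carry $N$ times the signal energy. We show that a short run of zeros after the impulse removes the factor $N$. With $(2+\varepsilon)N$ intensities, an energy ratio of $(2+\varepsilon)/(\varepsilon\ln4)$ determines every signal, even though the augmented signal need not be minimum phase. The leading term $1/(\varepsilon\ln2)$ is optimal, including its constant, among all known prefixes of the same length. An algebraic decoder recovers the signal at this threshold, and a single semidefinite program does so with about twice the energy. We bound the error of this program under noise, and show that for Gaussian signals it is exact with high probability at any energy ratio above $\ln(1+1/\varepsilon)$.
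\end{abstract}
\textbf{Keywords:} phase retrieval, minimum phase, holography, zeros of polynomials, semidefinite programming, generalized minimum distance decoding.

\section{Introduction}
Many optical detectors record the intensity of a Fourier transform and lose its phase. In one dimension the intensity does not determine the signal, however finely it is sampled, since any zero of the $z$-transform can be reflected in the unit circle \cite{BBE}. A common remedy is to add a known reference before measuring. The reference has two costs: it lengthens the signal, so that more samples are needed, and it uses energy. This paper determines how one cost trades against the other when the reference is short.

Huang, Eldar and Sidiropoulos \cite{HES} proposed to put an impulse $\delta$ with $|\delta|\ge\|\s\|_1$ in front of the signal $\s\in\C^N$. They proved that the result is minimum phase, so that it is determined by about $2N$ intensities and can be found by semidefinite programming (SDP). By Rouch\'e's theorem, $\|\s\|_1$ can be replaced by the peak of the spectrum of $\s$. This criterion is classical \cite{Burge} and underlies the Kramers--Kronig receiver \cite{KK}. In the worst case both conditions read $|\delta|^2\ge N\|\s\|^2$, and no guarantee of minimum phase can do better. Zeros between the impulse and the signal are allowed in \cite{HES}, but there they only add samples.

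At the other extreme, off-axis holography separates the reference from the signal by a full signal length \cite{LU,Barm}. Any nonzero impulse then suffices, at the price of about $4N$ samples. Other results hold for most signals or for random references: one known sample determines almost every signal \cite{BP}, and a sufficiently long random background gives uniqueness with probability one \cite{YW}. With fewer than $3N$ intensities no reference works on all of $\C^N$ \cite{GSWX}, so a bound on the signal energy is unavoidable. To our knowledge, the earlier guarantees for all signals of given energy, from close to $2N$ Fourier intensities, all need an energy ratio of order $N$.

We show that a bounded ratio is enough. Let the impulse be followed by $L-1$ zeros and then by $\s$, and put $n=N+L-1$. Our main result is that $2N+2L-1$ intensities determine $\s$ whenever
\begin{equation}\label{eq:main}
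|\delta|^2\ \ge\ \frac{\|\s\|^2}{4^{L/n}-1}.
\end{equation}
Under the same condition, $\s$ is computed from the roots of the auto-correlation polynomial by solving at most $3L$ linear systems. For $1\ll L\ll N$, no prefix of length $L$ improves on (\ref{eq:main}) by any constant factor. If $4$ is replaced by $2$ in (\ref{eq:main}), then one SDP recovers $\s$. For example, take $N=1024$ and $L=52$, which uses $5\%$ more samples than $L=1$. The worst-case energy ratio falls from $1024$ to less than $15$, or less than $30$ for the SDP.

The proofs combine an inequality for the zeros of a polynomial with two classical ideas. One is Schur's theorem that a Blaschke product of degree less than $L$ is determined, among analytic functions bounded by one, by $L$ Taylor coefficients \cite{Schur}. The other is the decoding strategy of Forney \cite{Forney} and Chase \cite{Chase}, in which the least reliable symbols are altered first.

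Section~\ref{sec:model} sets up the problem. Section~\ref{sec:system} proves that (\ref{eq:main}) gives uniqueness and that it is optimal. Sections~\ref{sec:alg} and~\ref{sec:sdp} treat algebraic and convex recovery. Section~\ref{sec:summary} summarizes the method and extends it to arrays, and Section~\ref{sec:conc} concludes. Two longer proofs are in the appendices.

Indices start at $0$, a bar denotes conjugation, and $\|\cdot\|$ is the Euclidean norm. For a function on the unit circle, $\mean{f}$ is its mean and $\|f\|^2=\mean{|f|^2}$. Zeros are counted with multiplicity.

\section{The Phase Retrieval Problem}\label{sec:model}
Let $N,L\ge1$ and $n=N+L-1$, and let $\delta\ne0$ be known. The augmented signal is
\[
\x=[~\delta~\underbrace{0~\dots~0}_{L-1}~s_0~\dots~s_{N-1}~]^T\in\C^{n+1}.
\]
We call its first $L$ entries the \emph{prefix}. We use positive powers of $z$, and write
\[
X(z)=\sum_{k=0}^nx_kz^k=\delta+z^LS(z),\qquad S(z)=\sum_{k=0}^{N-1}s_kz^k .
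\]
In this convention $\x$ is \emph{minimum phase} if $X$ has no zero in the open unit disc. The measurements are
\begin{equation}\label{eq:data}
b_m=|X(z_m)|^2+w_m,\qquad z_m=e^{-2\pi im/M},\qquad 0\le m<M,
\end{equation}
where $\bm w\in\R^M$ is noise. We always assume $M\ge2n+1=2N+2L-1$. On the circle $|X|^2$ is a trigonometric polynomial of degree at most $n$, so noiseless data determine it. We take $\bm w=0$ except in Section~\ref{sec:noise} and Appendix~\ref{app:noise}.

The inserted zeros do not help to make $\x$ minimum phase. Let $\s$ be the unit vector with entries $-1/\sqrt N$, and let $0<\delta<\sqrt N$. Then $X(0)>0>X(1)$, so $X$ vanishes inside the disc for every $L$. To get below the energy ratio $N$ we therefore have to allow zeros in the disc.

\section{A measurement system with a weak impulse}\label{sec:system}
We first show that the energy of a signal limits how many of its zeros can lie inside or near the unit disc. We then deduce uniqueness and prove a matching lower bound.

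\subsection{Zeros and energy}
Landau's inequality states that $\prod_j\max(1,|\xi_j|^{-1})\le\|X\|/|x_0|$, where the $\xi_j$ are the zeros of $X$. It says nothing about zeros on the circle, and we need the following refinement. Its proof uses only standard facts about resultant matrices and Weyl's comparison of eigenvalues with singular values \cite{Weyl}.

\begin{lemma}\label{lem:zeros}
Let $X$ be a polynomial of degree at most $n$ with $x_0\ne0$ and zeros $\xi_j$. Then
\begin{equation}\label{eq:zeros}
\prod_j\left(1+|\xi_j|^{-2n}\right)\le\left(\frac{\|X\|^2}{|x_0|^2}\right)^{n}.
\end{equation}
\end{lemma}
\begin{proof}
By continuity we may assume that $X$ has $n$ distinct zeros. Any zeros created by the perturbation only add factors larger than one. Form the $2n\times n$ matrix whose columns are the coefficient vectors of $X,zX,\dots,z^{n-1}X$. Let $\bm A$ and $\bm B$ be its upper and lower $n\times n$ blocks. The block $\bm A$ is triangular with diagonal entries $x_0$. Put $\bm C=\bm B\bm A^{-1}$. Every column has norm $\|X\|$, so Hadamard's inequality gives
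\[
\|X\|^{2n}\ge\det(\bm A^H\bm A+\bm B^H\bm B)=|x_0|^{2n}\det(\bm I+\bm C^H\bm C).
\]
For a zero $\xi$, the row vector $\bm v=[~1~\xi~\dots~\xi^{n-1}~]$ satisfies $\bm v\bm A+\xi^n\bm v\bm B=X(\xi)\bm v=0$. Hence $\bm v\bm C=-\xi^{-n}\bm v$. These $n$ vectors are independent, so the eigenvalues of $\bm C$ are the numbers $-\xi_j^{-n}$.

A unitary similarity makes $\bm C$ triangular and preserves $\det(\bm I+\bm C^H\bm C)$. By the Cauchy--Binet formula, this determinant is the sum of the squared moduli of all square minors of $\bm C$, including the empty one. The principal minors alone contribute $\prod_j(1+|\xi_j|^{-2n})$.
\end{proof}

\subsection{Uniqueness}
\begin{proposition}\label{prop:unique}
Suppose that $\s\in\C^N$ satisfies (\ref{eq:main}). Then no other signal in $\C^N$, augmented with the same prefix, produces the same measurements.
\end{proposition}
\begin{proof}
Suppose $\tilde X\ne X$ has the same prefix and the same measurements. The rational function $\varphi=\tilde X/X$ has modulus one on the circle, so
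\begin{equation}\label{eq:reflect}
\varphi(z)\,\overline{\varphi(1/\bar z)}=1 .
\end{equation}
The common prefix gives $\varphi(z)=1+O(z^L)$ at the origin. By (\ref{eq:reflect}), $\varphi(z)=1+O(z^{-L})$ at infinity. Thus $\varphi$ is not constant and takes the value $1$ at least $2L$ times, so its degree is $d\ge2L$.

The $d$ poles $\xi_1,\dots,\xi_d$ of $\varphi$ are finite, nonzero and off the circle. They are zeros of $X$, and by (\ref{eq:reflect}) the points $1/\bar\xi_j$ are zeros of $\tilde X$. Apply Lemma~\ref{lem:zeros} to both polynomials and multiply. Since $\|\tilde X\|=\|X\|$, we obtain
\[
\left(1+\frac{\|\s\|^2}{|\delta|^2}\right)^{2n}\ge\prod_{j=1}^d\left(1+|\xi_j|^{-2n}\right)\left(1+|\xi_j|^{2n}\right)>4^{d}\ge4^{2L}.
\]
This contradicts (\ref{eq:main}).
\end{proof}

If $2N+2L-1=(2+\varepsilon)N$, then $L/n\ge\varepsilon/(2+\varepsilon)$. Since $4^t-1\ge t\ln4$, the ratio $|\delta|^2/\|\s\|^2\ge(2+\varepsilon)/(\varepsilon\ln4)$ is sufficient, for every $N$.

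\subsection{Optimality among all prefixes}
One might hope to save energy with a more elaborate prefix. Let $\mathcal E(N,L)$ be the infimum of $\|\bm p\|^2$ over all $\bm p\in\C^L$ for which the Fourier magnitude of $[~\bm p^T~\s^T~]^T$, known at every frequency, distinguishes all signals $\s\in\C^N$ with $\|\s\|\le1$.

\begin{proposition}\label{prop:lower}
For all $N$ and $L$,
\[
\left\lfloor\frac N{2L}\right\rfloor\le\mathcal E(N,L)\le\frac1{4^{L/n}-1}.
\]
As $L\to\infty$ and $N/L\to\infty$, the upper bound is asymptotically attained:
\[
\mathcal E(N,L)=(1+o(1))\,\frac{N}{2L\ln2}.
\]
\end{proposition}
\begin{proof}
The upper bound is Proposition~\ref{prop:unique}. Call a polynomial $Y$ \emph{degenerate} if $\deg Y\le N$, $Y=1+O(z^L)$, and $Y$ has at least $2L$ zeros on the unit circle. We claim that
\begin{equation}\label{eq:degenerate}
\mathcal E(N,L)\ge\|Y-1\|^{-2}\quad\text{for every degenerate }Y.
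\end{equation}
Write $Y=Gq$, where $q$ has degree $2L$ and all its zeros are on the circle. We can scale $q$ so that $z^{-L}q(z)$ is real on the circle. For $\tau>0$ the polynomials
\[
Y_\pm=G\,(q\pm i\tau z^L)
\]
are distinct and have equal moduli on the circle. They have degree at most $N$ and are of the form $1+O(z^L)$.

A zero prefix does not distinguish $\s$ from $-\s$, so let $P\ne0$ be the polynomial of a prefix. For each angle $\theta$, the polynomials $P(z)Y_\pm(e^{i\theta}z)$ are distinct and have degree at most $n$, prefix $P$, and equal moduli on the circle. Their signal parts therefore have a common energy, namely $\|P(z)(Y_+(e^{i\theta}z)-1)\|^2$. The average of this energy over $\theta$ is $\|P\|^2\|Y_+-1\|^2$. If $P$ distinguishes all signals in the unit ball, the average must exceed one. Letting $\tau\to0$ proves (\ref{eq:degenerate}).

If $k=\lfloor N/(2L)\rfloor\ge1$, then $Y=1-\frac1k\sum_{j=1}^kz^{2Lj}$ is degenerate and $\|Y-1\|^2=1/k$. This gives the first lower bound. The asymptotic formula follows from (\ref{eq:degenerate}) and the next lemma, which is proved in Appendix~\ref{app:lower}.
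\end{proof}

\begin{lemma}\label{lem:degenerate}
For each $\epsilon>0$ there is a $C$ such that, whenever $L\ge C$ and $N\ge CL$, some degenerate $Y$ satisfies $\|Y-1\|^2\le(1+\epsilon)(2\ln2)L/N$.
\end{lemma}

Condition (\ref{eq:main}) is also exact one step short of holography. If $N=L+1$, then $n=2L$ and the condition reads $|\delta|\ge\|\s\|$. The two polynomials $1\pm i\tau z^L+z^{2L}$ have the same modulus on the circle, and their signal energy $1+\tau^2$ is arbitrarily close to this limit.

\section{Algebraic recovery}\label{sec:alg}
The data determine each zero of $X$ up to reflection, which leaves as many as $2^n$ candidates. We now show that $3L$ trials are enough. Think of the side of the circle on which a zero lies as one bit. The prefix lets us correct up to $L-1$ wrong bits, and the distance of a zero from the circle measures the reliability of its bit, as in \cite{Forney,Chase}.

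Let $Y_0$ be a minimum phase polynomial with $|Y_0|=|X|$ on the circle. It is obtained from the roots of the auto-correlation polynomial, as in \cite[Section~4.1]{HES}. Order its zeros so that $1\le|\eta_1|\le\dots\le|\eta_{n'}|$, where $n'=\deg X$. Reflecting the first $t$ of them gives the polynomial
\begin{equation}\label{eq:Yt}
Y_t(z)=Y_0(z)\prod_{j\le t}\frac{1-\bar\eta_jz}{z-\eta_j}.
\end{equation}
For $q$ of degree less than $L$, put $q^\#(z)=z^{L-1}\overline{q(1/\bar z)}$. Consider the equation
\begin{equation}\label{eq:key}
\delta\,q\equiv Y_t\,q^\#\pmod{z^L}.
\end{equation}
It is a homogeneous real linear system of size $2L\times2L$ in the coefficients of $q$.

\begin{proposition}\label{prop:decode}
Assume (\ref{eq:main}). There is a $t$ with $0\le t\le\min(n',3L-1)$ for which (\ref{eq:key}) has a nonzero solution and every nonzero solution satisfies $X=Y_tq^\#/q$.
\end{proposition}
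\begin{proof}
Label the zeros of $X$ so that $\xi_j\in\{\eta_j,1/\bar\eta_j\}$. The number of wrong bits in $Y_t$ is
\[
d_t=\#\{j\le t:|\xi_j|>1\}+\#\{j>t:|\xi_j|<1\}.
\]
We first find a $t$ with $d_t<L$. If $X$ has no zero in the open disc, take $t=0$. Otherwise, set
\[
\pi_j=\tfrac12\log_2\left(1+|\eta_j|^{-2n}\right)\in(0,\tfrac12].
\]
Draw $u$ uniformly from $(0,1)$ and let $t=\#\{j:\pi_j>u\}$. The $\pi_j$ are nonincreasing, so $j\le t$ with probability $\pi_j$. A zero with $|\xi_j|>1$ thus contributes $\pi_j=\frac12\log_2(1+|\xi_j|^{-2n})$ to $\mathbb E\,d_t$. A zero with $|\xi_j|<1$ contributes
\[
1-\pi_j<\tfrac12\log_2\left(1+|\xi_j|^{-2n}\right),
\]
because $(1+a)(1+1/a)>4$ for $a>1$. By Lemma~\ref{lem:zeros} and (\ref{eq:main}),
\[
\mathbb E\,d_t<\frac n2\log_2\left(1+\frac{\|\s\|^2}{|\delta|^2}\right)\le L .
\]
Fix a $t$ with $d=d_t\le L-1$. Lemma~\ref{lem:zeros} and (\ref{eq:main}) also show that $X$ has at most $2L$ zeros in the closed disc. Hence $t\le d+2L\le3L-1$.

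Up to a constant of modulus one, $X/Y_t$ is a product of $d$ factors $(1-\bar a_lz)/(z-a_l)$. For a suitable $c\ne0$, the polynomial $q_0=c\,(1+z)^{L-1-d}\prod_l(z-a_l)$ therefore satisfies $Xq_0=Y_tq_0^\#$. In particular $q_0$ solves (\ref{eq:key}).

If $q$ is any nonzero solution, then $\delta qq_0^\#\equiv Y_tq^\#q_0^\#\equiv\delta q^\#q_0$ modulo $z^L$. So the first $L$ coefficients of $\Delta=qq_0^\#-q^\#q_0$ vanish. But $\deg\Delta\le2L-2$, and its coefficients satisfy $\Delta_{2L-2-k}=-\bar\Delta_k$. Hence $\Delta=0$ and $q^\#/q=q_0^\#/q_0=X/Y_t$.
\end{proof}

The decoder tries each $t$ and takes any nonzero solution of (\ref{eq:key}), if there is one. It accepts $Y_tq^\#/q$ if this is a polynomial of degree at most $n$ with the correct prefix. An accepted polynomial has the same modulus as $X$ on the circle, so it equals $X$ by Proposition~\ref{prop:unique}. Once $Y_0$ and its zeros are known, the decoder uses $O(L^4+nL^2)$ exact arithmetic operations, apart from sorting the zeros.

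\section{Convex recovery}\label{sec:sdp}
Root finding can be avoided by using about twice the energy. For a Hermitian matrix $\Z$ of order $n+1$, let $R_{\Z}(z)=\sum_{k,l}Z_{kl}z^{k-l}$. We use the PhaseLift relaxation \cite{CESV}, with the prefix as a constraint and with no regularization:
\begin{equation}\label{eq:sdp}
\begin{aligned}
\minimize_{\Z\succeq0}~~&\sum_{m=0}^{M-1}\big(b_m-R_{\Z}(z_m)\big)^2\\
\text{subject to}~~&Z_{00}=|\delta|^2,\qquad Z_{kk}=0\quad(1\le k<L).
\end{aligned}
\end{equation}
A minimizer exists, because the average of the values $R_{\Z}(z_m)$ is the trace of $\Z$. Let $\y$ be the first column of $\Z$ divided by $\bar\delta$. The estimate $\hat\s$ consists of the last $N$ entries of $\y$.

For every feasible $\Z$, the vector $\y$ has the correct prefix, and $\Z-\y\y^H\succeq0$ by the Schur complement. Let $Y$ be the polynomial of $\y$. Then $H=Y-X$ is divisible by $z^L$, and on the circle
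\begin{equation}\label{eq:residual}
E:=R_{\Z}-|X|^2=2\re(H\bar X)+Q,\qquad Q:=|H|^2+R_{\Z-\y\y^H}\ge0 .
\end{equation}

\subsection{Exactness for all signals}
The first assertion below is a lifted form of Schur's uniqueness theorem \cite{Schur}.

\begin{proposition}\label{prop:sdp}
If $X$ has fewer than $L$ zeros in the open unit disc, then $\x\x^H$ is the only solution of (\ref{eq:sdp}). This is the case whenever
\begin{equation}\label{eq:convex}
|\delta|^2\ge\frac{\|\s\|^2}{2^{L/n}-1}.
\end{equation}
\end{proposition}
\begin{proof}
The matrix $\x\x^H$ has cost zero, so $E=0$ at any solution. Then $|Y|\le|X|$ on the circle, and $H/X$ has no pole there. Let $\xi_1,\dots,\xi_K$ be the zeros of $X$ in the open disc, and put
\[
W(z)=\prod_{j=1}^K(z-\xi_j)(z^{-1}-\bar\xi_j).
\]
This function is positive on the circle. Since $K<L$, the function $WH/X$ is analytic on the closed disc and vanishes at the origin. Its mean is therefore zero, and (\ref{eq:residual}) gives
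\[
\mean{WQ/|X|^2}=-2\re\mean{WH/X}=0 .
\]
So $Q=0$. As $\mean Q=\|H\|^2+\operatorname{tr}(\Z-\y\y^H)$, we conclude that $\Z=\x\x^H$.

Finally, if (\ref{eq:convex}) holds and $K\ge1$, then Lemma~\ref{lem:zeros} gives $2^K<(1+\|\s\|^2/|\delta|^2)^n\le2^L$.
\end{proof}

The minimum phase signals of \cite{HES} are the case $K=0$, so (\ref{eq:sdp}) recovers them for every $L\ge1$.

\subsection{Gaussian signals}
For signals with independent $\mathcal{CN}(0,\sigma^2)$ entries, the choice made in \cite{HES} is $\delta=3\sigma N$, an energy ratio of about $9N$. With $(2+\varepsilon)N$ samples, the next result applies with $\gamma=\varepsilon/2$. It shows that any ratio above $\ln(1+1/\varepsilon)$ is enough.

\begin{proposition}\label{prop:gauss}
Let $\s$ have independent $\mathcal{CN}(0,\sigma^2)$ entries. Let $N\to\infty$ with $L/N\to\gamma\in(0,\infty)$ and $|\delta|^2=\kappa N\sigma^2$, where $\kappa$ is fixed and
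\[
\kappa>\ln\left(1+\frac1{2\gamma}\right).
\]
Then, with probability tending to one, $\x\x^H$ is the only solution of (\ref{eq:sdp}).
\end{proposition}
\begin{proof}
Let $K$ be the number of zeros in the open disc, and put $I(u)=\mean{\ln|X(e^{u/N}z)/\delta|}$. Jensen's formula gives $Ku/N\le I(u)-I(0)$ for $u>0$.

Fix $u\ge0$ and let $r=e^{u/N}$. On the unit circle, $X(rz)/\delta-1$ is a stationary circular Gaussian process. Its variance tends to
\[
v(u)=\frac1\kappa\int_\gamma^{\gamma+1}e^{2uy}\,dy .
\]
For $\zeta\sim\mathcal{CN}(0,v)$, averaging first over the argument of $\zeta$ gives
\[
\mathbb E\ln|1+\zeta|=\mathbb E\ln^+|\zeta|=\frac12\int_{1/v}^\infty\frac{e^{-y}}y\,dy=:f(v).
\]
The correlation function $\rho$ of the process satisfies $\mean{|\rho|^2}=\sum_{k=L}^nr^{4k}/(\sum_{k=L}^nr^{2k})^2=O(1/N)$.

Gebelein's inequality \cite{Geb} bounds the correlation of square integrable functions of two jointly Gaussian variables by the modulus of the correlation of the variables. For circular complex variables it follows in the same way, from the Hermite expansion in $\R^2$ after a rotation. The second moment of $\ln|1+\zeta|$ is bounded for $v$ in compact subsets of $(0,\infty)$. Hence $\operatorname{Var}I(u)=O(\mean{|\rho|})\to0$, and $I(u)\to f(v(u))$ in probability.

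Since $f'(v)=e^{-1/v}/(2v)$, $v(0)=1/\kappa$ and $v'(0)=(2\gamma+1)/\kappa$,
\[
\lim_{u\downarrow0}\frac{f(v(u))-f(v(0))}u=\left(\gamma+\frac12\right)e^{-\kappa}<\gamma .
\]
Taking a small fixed $u$ shows that $K<L$ with probability tending to one. Now apply Proposition~\ref{prop:sdp}.
\end{proof}

\subsection{Noisy measurements}\label{sec:noise}
Our error bound for (\ref{eq:sdp}) depends on how evenly the signal energy is spread over frequency. It is proved in Appendix~\ref{app:noise}. The constants are not optimized.

\begin{proposition}\label{prop:noise}
Let $\gamma>0$, $\gamma n\le L\le n$ and $1\le J\le L$. Divide the circle into $J$ equal arcs, and suppose that the average of $|S|^2$ over each arc is at most $10^{-4}(L/n)|\delta|^2$. Then, for every noise vector $\bm w$, every solution of (\ref{eq:sdp}) satisfies
\[
\|\hat\s-\s\|\le\sqrt n\;e^{C_\gamma n/J}\,\frac{\|\bm w\|}{|\delta|\sqrt M},
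\]
where $C_\gamma$ depends only on $\gamma$.
\end{proposition}

With $J=1$ this covers all signals at a bounded energy ratio, with an exponential constant. For Gaussian signals the constant is polynomial. Indeed, each arc average is a quadratic form $\s^H\bm G\s$ with $\operatorname{tr}\bm G=N$ and $0\preceq\bm G\preceq J\bm I$. Using $(1-a)^{-1}\le4^a$ on $[0,\frac12]$ for each eigenvalue, we get
\[
\mathbb E\exp\left(\frac{\s^H\bm G\s}{2J\sigma^2}\right)\le2^{N/J},\qquad\text{so}\qquad
\Pr\{\s^H\bm G\s>2N\sigma^2\}\le(2/e)^{N/J}.
\]
Take $J=\lfloor N/(10\ln N)\rfloor$ and $|\delta|^2\ge2\cdot10^4N\sigma^2/\gamma$. For large $N$, the hypothesis then holds on all arcs with probability at least $1-N^{-2}$. The factor $\sqrt n\,e^{C_\gamma n/J}$ is at most a power of $N$ that depends only on $\gamma$.

\section{Summary of the proposed method}\label{sec:summary}
Only an upper bound on $\|\s\|$ has to be known in advance.
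\begin{enumerate}
\item Choose $L$. Place an impulse $\delta$ and $L-1$ zeros in front of $\s$.
\item Measure $M\ge2N+2L-1$ Fourier intensities.
\item If $\delta$ satisfies (\ref{eq:convex}), solve (\ref{eq:sdp}) and read $\hat\s$ from the first column. If it satisfies only (\ref{eq:main}) and the data are exact, compute the minimum phase factor and run the decoder of Section~\ref{sec:alg}.
\end{enumerate}

The method also applies to an array $\s$ of size $N\times N_2\times\dots\times N_d$. Put the impulse at the origin, let the first index of $\s$ run from $L$ to $n$, and let the other indices start at $0$. The intensities on a $(2n+1)\times(2N_2-1)\times\dots\times(2N_d-1)$ grid determine the auto-correlation of the augmented array. They therefore determine the auto-correlation of the vector obtained by listing its entries in lexicographic order, a standard reduction \cite{KEO}.

With $\Pi=N_2\cdots N_d$, this vector has length $(N+L)\Pi$ and begins with $\delta$ and $L\Pi-1$ zeros. Propositions~\ref{prop:unique}, \ref{prop:decode} and~\ref{prop:sdp} apply to it as soon as (\ref{eq:main}) or (\ref{eq:convex}) holds with $L/(N+L)$ in place of $L/n$. So in every dimension, a point reference at any fixed fraction of the holographic distance needs only a bounded energy ratio.

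\section{Conclusion}\label{sec:conc}
Phase retrieval with an added impulse does not require the augmented signal to be minimum phase. With $(2+\varepsilon)N$ intensities we obtained the following.
\begin{itemize}
\item \emph{Uniqueness.} The worst-case energy ratio falls from $N$ to about $1/(\varepsilon\ln2)$, and an algebraic decoder works at this ratio.
\item \emph{Optimality.} As $\varepsilon\to0$ with $\varepsilon N\to\infty$, no prefix achieves a smaller constant.
\item \emph{Convexity.} One SDP is exact for all signals at about twice this ratio, and with high probability for Gaussian signals above $\ln(1+1/\varepsilon)$.
\end{itemize}
We have not shown that the SDP needs the factor two. Under noise we proved an error bound, but we do not claim that (\ref{eq:sdp}) attains the optimum of the nonconvex least-squares problem with the prefix imposed. A decoder with a noise guarantee at the threshold (\ref{eq:main}) also remains to be found.

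\appendix
\section{Proof of Lemma~\ref{lem:degenerate}}\label{app:lower}
We place the zeros in clusters. A low-frequency term first halves $|Y|^2$ on each cluster, and a high-frequency term then creates the zeros. The same mechanism produces a logarithmic mean in the asymptotics of Christoffel functions at a jump of the weight \cite{FMS}.

\emph{The low-frequency profile.} Let $\beta=(\ln2)/(2\pi)$. On the upper half-plane define
\[
a_0(y)=\exp\big(i\beta\log(1-1/y)\big)-1,\qquad0<\arg(1-1/y)<\pi .
\]
This function is bounded and analytic, and $a_0(y)=-i\beta/y+O(|y|^{-2})$ at infinity. It thus belongs to the Hardy space $H^2$. On the real line, $|1+a_0|^2$ equals $\frac12$ on $(0,1)$ and $1$ outside $[0,1]$. Closing the contour with a large semicircle gives $\int_{-R}^Ra_0\to-\pi\beta$. Hence
\[
\int_\R|a_0|^2=\int_\R\left(|1+a_0|^2-1\right)-2\int_\R\re a_0=\ln2-\frac12 .
\]

Fix $\eta>0$. By the Paley--Wiener theorem, $a_0$ is an $L^2$ limit of functions $a(y)=\int\hat a(u)e^{2\pi iuy}du$ with $\hat a$ smooth and supported in an interval $[u_0,u_1]\subset(0,\infty)$. Choose such an $a$ with $\int_\R|a|^2+\int_0^1|1+a|^2\le\ln2+\eta$. Then fix an integer $k\ge u_1/\eta$ so large that
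\begin{equation}\label{eq:profile}
\int_\R|a|^2+\frac1k\sum_{j=1}^k|1+a(j/k)|^2\le\ln2+2\eta .
\end{equation}

\emph{One cluster.} For $m>k$, let $\zeta=e^{2\pi i/m}$, $D=\lfloor u_1m/k\rfloor$ and
\[
A_m(z)=\frac km\sum_l\hat a(kl/m)\,z^l .
\]
The exponents in $A_m$ lie between $u_0m/k$ and $D$. As $m\to\infty$, convergence of Riemann sums gives $\frac mk\|A_m\|^2\to\int_\R|a|^2$ and $A_m(\zeta^j)\to a(j/k)$ for $1\le j\le k$.

Let $B_m$ be the combination of $z^{D+1},\dots,z^{D+m}$ that equals $-1-A_m$ at $\zeta,\dots,\zeta^k$ and vanishes at the other $m$th roots of unity. The discrete Parseval identity gives $\|B_m\|^2=\frac1m\sum_{j=1}^k|1+A_m(\zeta^j)|^2$. The polynomial $V_m=1+A_m+B_m$ has at least $k$ zeros on the circle, and its degree is at most $(1+\eta)m$. The terms $A_m$ and $B_m$ have no exponent in common. By (\ref{eq:profile}), there is thus an $m_0$ such that, for $m\ge m_0$,
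\[
V_m=1+O(z^k),\qquad\|V_m-1\|^2\le(\ln2+3\eta)\,k/m .
\]

\emph{Many clusters.} Let $J=\lceil2L/k\rceil$, $m=\lfloor N/((1+\eta)J)\rfloor$ and $Y(z)=V_m(z^J)$. If $L$ and $N/L$ are large enough in terms of $\eta$, $k$ and $m_0$, then
\[
2L\le kJ\le2L(1+\eta),\qquad m\ge m_0,\qquad m\ge\frac N{(1+2\eta)J}.
\]
So $Y$ is degenerate, and $\|Y-1\|^2\le(\ln2+3\eta)(1+\eta)(1+2\eta)\,2L/N$. Choosing $\eta$ small completes the proof.\qed

\section{Proof of Proposition~\ref{prop:noise}}\label{app:noise}
We repeat the proof of Proposition~\ref{prop:sdp} with a weight $W$ for which $W/|X|^2$ is bounded above and below.

By scaling, assume $\delta=1$. Put $z=e^{i\omega}$ and regard all polynomials as $2\pi$-periodic functions of $\omega\in\C$. The disc becomes the upper half-plane. Write
\[
T=X-1,\qquad\theta=10^{-4}L/n,\qquad\ell=2\pi/J,
\]
so that $n\ell\ge L\ell\ge2\pi$. Constants in $O(\cdot)$ are absolute, and those in $O_\gamma(\cdot)$ depend only on $\gamma$.

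\emph{Step 1: the size of $T$.} Let $P_y$ be the Poisson kernel of the half-plane. It has integral $1$ and total variation $2/(\pi y)$. Bounding it by its maximum on each arc gives, on $\R$,
\begin{equation}\label{eq:poisson}
P_y*|T|^2\le\theta(1+\ell/y).
\end{equation}
The frequencies of $T$ lie in $[L,n]$. By subharmonicity, for real $\alpha$ and $y>0$,
\begin{equation}\label{eq:subh}
|T(\alpha+iy)|^2\le(P_y*|T|^2)(\alpha),\qquad|T(\alpha-iy)|^2\le e^{2ny}(P_y*|T|^2)(\alpha).
\end{equation}
In particular $|T|\le A:=\sqrt{1+L\ell}$ on the line $\im\omega=-1/n$. The maximum principle then gives $|T(\alpha+iy)|\le Ae^{-Ly}$ and $|T(\alpha-iy)|\le Ae^{ny}$ for $y\ge0$. With $h=\ln(2A)/L$, it follows that
\begin{equation}\label{eq:depth}
|T|\le\tfrac12\ \text{ for }\im\omega\ge h,\qquad h\le\ell,\qquad\ln(2A)\le nh=O_\gamma(\ln(n\ell)).
\end{equation}

\emph{Step 2: the zeros over one arc.} Let $\mathcal Z$ be the multiset of zeros of $X$, modulo $2\pi$, with $\im\omega>-1/n$. All of them have $\im\omega<h$. The function $\Phi=(1+T)e^{-T}$ has the same zeros as $X$. It satisfies $\ln|\Phi|\le|T|^2/2$ everywhere, and $\ln|\Phi|\ge-|T|^2$ where $|T|\le\frac12$.

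Let $c$ be the center of an arc, and let $\omega_0=c+i\ell$. Apply the Poisson--Jensen inequality to the bounded function $\Phi$ on the half-plane $\im\omega>-2/n$, whose Green function we denote by $G$. By (\ref{eq:poisson}) and (\ref{eq:subh}),
\[
\sum_{X(a)=0,\ \im a>-2/n}G(\omega_0,a)\le\tfrac12e^4\,(P_{\ell+4/n}*|T|^2)(c)+|T(\omega_0)|^2\le57\,\theta .
\]
If $a\in\mathcal Z$ has its real part in this arc, then $|\omega_0-a|\le2\ell$, and
\[
G(\omega_0,a)=\frac12\ln\left(1+\frac{4(\ell+2/n)(\im a+2/n)}{|\omega_0-a|^2}\right)\ge\frac12\ln\left(1+\frac1{n\ell}\right)\ge\frac1{4n\ell}.
\]
Since $228\,\theta n\ell\le L/(4J)$, each arc carries at most $D=\lfloor L/(4J)\rfloor$ points of $\mathcal Z$.

\emph{Step 3: the weight.} For $a\in\C$, let
\[
\psi_a(\omega)=2\cosh(\im a)-2\cos(\omega-\re a)=4\sin\frac{\omega-a}2\,\sin\frac{\omega-\bar a}2 .
\]
This is a trigonometric polynomial of degree one that is nonnegative on $\R$ and vanishes at $a$.

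To each arc, with center $c$, we assign $D$ pairs of points. Each $a\in\mathcal Z$ over the arc is paired with the auxiliary point $2c-\re a+i\ell$. Each remaining pair consists of two copies of the auxiliary point $c+i\ell$. Let $W$ be the product of the $\psi_a$ over all $2DJ$ points. Its degree is $2DJ<L$. Let $\widehat W$ be the same product with each $a\in\mathcal Z$ replaced by its reflection $\hat a=\bar a-2i/n$ in the line $\im\omega=-1/n$. Note that $1/n\le|\im\hat a|\le2\ell$.

We compare both products with
\[
W_0(\omega)=\prod_c\psi_{c+i\ell}(\omega)^{2D}=\big(2\cosh2\pi-2\cos J(\omega-c_1)\big)^{2D},
\]
where $c_1$ is any one of the centers. Suppose $\im\omega\in\{0,2\ell\}$. Then $|W_0(\omega)|=e^{O(D)}$.

Consider an arc whose center lies at circular distance $j\ell$ from $\re\omega$, where $j$ exceeds a large absolute constant. For real $u,v$ with $|u|,|v|\le2\ell$, Taylor's formula gives
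\[
\psi_{c+u+iv}(\omega)=\psi_c(\omega)-2u\sin(\omega-c)+O(\ell^2).
\]
Here $|\psi_c(\omega)|\asymp j^2\ell^2$ and $\sin(\omega-c)=O(j\ell)$. The two points of a pair have opposite values of $u$. So each pair, in $W$ or in $\widehat W$, contributes $\psi_{c+i\ell}(\omega)^2(1+O(j^{-2}))$. Summing over $j$, these arcs contribute $e^{O(D)}$ to $|W/W_0|$ and to $|\widehat W/W_0|$.

There remain $O(1)$ arcs, with $O(D)$ factors. On the line $\im\omega=2\ell$, each such factor of $W$ and of $W_0$ has modulus $\asymp\ell^2$. Hence
\begin{equation}\label{eq:line}
|W(\omega)|=e^{O(D)}\quad\text{for }\im\omega=2\ell .
\end{equation}
At a real point $\alpha$, the same estimate holds for the auxiliary factors and for those of $W_0$. The other factors satisfy $\max(1/n,t_a)^2\lesssim\psi_{\hat a}(\alpha)\lesssim\ell^2$, where $t_a$ is the circular distance from $\alpha$ to $\re a$. With $\nu(t)=\#\{a\in\mathcal Z:t_a\le t\}$, it follows that
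\[
|\ln\widehat W(\alpha)|\le O(D)+2\int_{1/n}^{\ell}\frac{\nu(t)}t\,dt .
\]
The zeros counted by $\nu(t)$ lie within distance $r=t+h+1/n$ of the point $\alpha+ih$, where $|X|\ge\frac12$. Within distance $2r$ of this point, $|X|\le2Ae^{2nr}$. Jensen's formula and (\ref{eq:depth}) give $\nu(t)=O(nt+nh+1)$. Since $D\le n\ell$ and $\ln^2(n\ell)=O(n\ell)$, we obtain
\begin{equation}\label{eq:hatW}
|\ln\widehat W|=O_\gamma(n\ell)\quad\text{on }\R .
\end{equation}

\emph{Step 4: the ratio $W/|X|^2$.} Write $X=BU$, where
\[
B(\omega)=\prod_{a\in\mathcal Z}\frac{\sin((\omega-a)/2)}{\sin((\omega-\hat a)/2)} .
\]
We have $|B|=1$ on the line $\im\omega=-1/n$ and $|B|\le1$ above it. Above this line $U$ is bounded and analytic and has no zeros, and $|U|\le2A$ by the maximum principle. So $\ln(2A/|U|)$ is a nonnegative harmonic function there. By (\ref{eq:depth}) it is at most $\ln(4A)$ on $\im\omega=h$. Harnack's inequality bounds it on $\R$ by $(1+nh)\ln(4A)$. Thus $\ln|U|=O_\gamma(n\ell)$ on $\R$.

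On $\R$ we also have $|B|^2=W/\widehat W$, so $\mu:=W/|X|^2=\widehat W/|U|^2$, with removable singularities at any real zeros of $X$. By (\ref{eq:line}) and (\ref{eq:hatW}), there is a number $\Gamma=e^{O_\gamma(n\ell)}\ge1$ such that
\begin{equation}\label{eq:Gamma}
\Gamma^{-1}\le\mu\le\Gamma\ \text{ on }\R,\qquad|W|\ge\Gamma^{-1}\ \text{ on }\im\omega=2\ell .
\end{equation}

\emph{Step 5: the error.} Let $\Z$ solve (\ref{eq:sdp}), and use the notation of (\ref{eq:residual}). The samples of $R_{\Z}$ are the projection of $\bm b$ onto a convex set that contains the samples of $|X|^2$. So the samples of $E$ have norm at most $\|\bm w\|$. Since $M\ge2n+1$, this means $\|E\|\le\|\bm w\|/\sqrt M$.

The weight $W$ vanishes on $\mathcal Z$ and has degree less than $L$, while $z^L$ divides $H$. As a function of $z$, the quotient $F=WH/X$ is therefore analytic on the closed disc and vanishes at the origin. Consequently $\mean F=0$ and $\|F\|=\sqrt2\,\|\re F\|$. On the circle, $2\re F=\mu(E-Q)$. Taking means gives $\mean{\mu Q}=\mean{\mu E}$, so $\mean Q\le\Gamma^2\|E\|$ by (\ref{eq:Gamma}).

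As $Q\ge0$, each of its $2n+1$ Fourier coefficients is at most $\mean Q$ in modulus. Hence
\[
\|F\|\le\Gamma\,\|E-Q\|\le\Gamma\left(1+\sqrt{2n+1}\,\Gamma^2\right)\|E\| .
\]
On the line $\im\omega=2\ell$ we have $|H|=|FX/W|\le\frac32\Gamma|F|$. The $L^2$ norm of $F$ on this line is at most $\|F\|$, and that of $H$ is at least $e^{-2n\ell}\|H\|$. Therefore
\[
\|\hat\s-\s\|=\|H\|\le\tfrac32\,\Gamma e^{2n\ell}\|F\|\le\sqrt n\;e^{O_\gamma(n\ell)}\,\frac{\|\bm w\|}{\sqrt M}.
\]
Since $n\ell=2\pi n/J$, undoing the scaling by $\delta$ completes the proof.\qed

\end{document}
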